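\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ee}{\mathsf{e}}

\title{Robust Output Feedback over Finite Alphabets:\\
Near-Optimal Symbolic Controllers of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study output feedback for a plant with an arbitrary state set and finite input and output sets $U$ and $Y$.
Performance is measured by the offset $\kappa$, the rate $\beta$, and the gain $\lambda$ of an approximate contractive alternating simulation relation.
The symbolic controller of Mizoguchi and Ushio is built on power sets of abstractions, and the parameters of the observer degrade its guarantee.
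We refine an arbitrary finite observer by a window of $\ell$ input-output pairs.
If some controller, of any memory, attains $(\kappa,\beta,\lambda)$ with a finite slack $\rho$ relative to that observer, we obtain a deadlock-free finite controller that attains $(\kappa+\beta^\ell\rho,\beta,\lambda)$.
Consequently, for continuous dynamics on a compact state space, every controller whose guarantee holds under a fixed larger disturbance bound is matched within $\delta$ by a controller with $O(\delta^{-\alpha})$ states, where $\alpha=\log(|U||Y|)/\log(1/\beta)$.
For unrestricted disturbances on a bounded state space, neither continuity nor a margin is needed, and the bound is independent of the dimension.
For $|U|,|Y|\ge2$, the exponent cannot be lowered, even for contracting switched affine plants in the plane.
\end{abstract}

\section{Introduction}

Symbolic control replaces a physical plant by a finite model on which a controller can be computed \cite{Tab}.
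Alternating simulation relations \cite{AHKV} and approximate relations \cite{GP} carry the resulting guarantee back to the plant.

A cyber-physical system must also recover from disturbances.
Rungger and Tabuada \cite{RT} introduced approximate contractive simulation relations (acSRs) and their alternating version (acASRs) for this purpose.
Under a $(\kappa,\beta,\lambda)$-acASR, an error $\epsilon$ and a mismatch $\dd$ lead to an error of at most $\kappa+\beta\epsilon+\lambda\dd$ at the next step.

Mizoguchi and Ushio \cite{MU} extended this approach to output feedback.
They start from a $(\kappa,\beta,\lambda)$-acASR for control, a $(\kappa',\beta',\lambda')$-acSR for observation, and uniformity conditions on the inputs.
Their main result \cite[Theorem 4]{MU} is an acASR with parameters
\begin{equation}\label{eq:old}
(\kappa+\kappa',\ \max\{\beta,\beta'\},\ \max\{\lambda,\lambda'\})
\end{equation}
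from a power-set controller to the plant.
The theorem does not compare this controller with the best possible one.
It also does not exclude deadlock, which is taken up in \cite{MU18}.
To make $\kappa'$ of order $\delta$ with a grid in dimension $n$, one needs order $\delta^{-n}$ grid points, and the power set is exponential in that number.

Later work is either based on knowledge sets and games of imperfect information \cite{Reif,MOS,SZ,KZZ}, or assumes a convergent observer or a detectable abstraction \cite{AGCZ,KZZ}.
The algorithm of \cite{MOS} is complete relative to the existence of a suitable finite abstraction.
The method of \cite{Pan} learns a memory whose domain may be infinite.
Optimal measurement feedback, including for input-to-state stability, can be described by an infinite-dimensional information state \cite{JB,HJND}.
We know of no result in these lines of work that matches an arbitrary robust controller by a finite one with polynomially many states.

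In this paper we prove such a result for finite input and output sets, and determine its exponent.
\begin{itemize}
\item We replace (\ref{eq:old}) by $(\kappa+\beta^\ell\rho,\beta,\lambda)$, where the window length $\ell$ is free and the underlying observer is fixed.
The construction is deadlock-free.
It succeeds for all $\ell$ if and only if some controller attains $(\kappa,\beta,\lambda)$ with slack $\rho$, which roughly means that it recovers from every state the observer considers possible (Theorem~\ref{thm:main}).
\item The slack condition holds automatically for continuous dynamics on a compact set with a fixed disturbance margin, and for arbitrary dynamics on a bounded set with unrestricted disturbances.
A loss $\delta$ then costs $O(\delta^{-\alpha})$ states, where $\alpha=\log(|U||Y|)/\log(1/\beta)$ (Theorem~\ref{thm:poly}).
\item No smaller exponent is valid when $|U|,|Y|\ge2$ (Theorem~\ref{thm:lower}).
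\end{itemize}
Some hypothesis of this kind is necessary, even for a contracting plant (Section~\ref{sec:nomargin}).

Several ingredients are borrowed.
Input-output windows serve as abstract states in \cite{MR} and in \cite{Tarraf}, which is the closest construction; it treats plants without exogenous inputs and does not assert convergence in general.
Windows give quantitative bounds for incrementally stable plants \cite{LGG} and for stochastic plants with stable filters \cite{KY}.
Our level functions are information states in the sense of \cite{JB,HJND}, with the past discounted as in moving horizon estimation \cite{KM}.
Placing an abstraction between two disturbance levels is due to Liu \cite{Liu}.
Our contribution is to draw the forgetting from the rate $\beta$ of the guarantee itself, so that no stability of the plant or of a filter is assumed, and to show that the resulting memory exponent is optimal.

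Section~\ref{sec:pre} fixes the setting and relates it to \cite{MU}.
Section~\ref{sec:obs} constructs the observer.
Section~\ref{sec:ofc} constructs the controller and states the main theorems, which are proved in Section~\ref{sec:proofs}.
Section~\ref{sec:ex} gives two examples.

\section{Preliminaries}\label{sec:pre}

\subsection{Simulation Relations}

Throughout, $\kappa,\lambda\ge0$ and $0<\beta<1$.
Inequalities between functions are pointwise.

\begin{define}
A \emph{plant} is a system $S=(X,X_0,U,r)$, with $X_0\subseteq X$ and $r:X\times U\to2^X$, together with:
\begin{itemize}
\item an output map $H:X\to Y$;
\item a \emph{mismatch} $\dd(x,u,x')\in[0,\infty[$ for each transition $x'\in r(x,u)$;
\item an \emph{error map} $\ee:X\times U\to[0,\infty]$, equal to $\infty$ whenever $r(x,u)=\emptyset$.
\end{itemize}
The sets $U$ and $Y$ are finite and nonempty, and $|U|\ge2$.
We put
\[
A=U\times Y,\qquad \alpha=\frac{\log|A|}{\log(1/\beta)}.
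\]
\end{define}

The error measures the deviation from the desired behavior.
The mismatch may be a difference between two inputs, as in \cite{MU}, or the size of an unmeasured disturbance, as in \cite{RT}.

A \emph{history} of length $|h|=t$ is a word $h=y_0a_1\cdots a_t$ with $y_0\in Y$ and $a_i=(u_{i-1},y_i)\in A$.

\begin{define}
A \emph{machine} $(Q,\iota,G,f)$ consists of a set $Q$, a map $\iota:Y\to Q$, nonempty sets $G(q)\subseteq U$, and successors $f(q,a)\in Q$ for $a\in G(q)\times Y$.
Its state after a history is given by $q(y)=\iota(y)$ and $q(ha)=f(q(h),a)$.
It \emph{permits} $h$ if $q(h)$ is defined.
\end{define}

A \emph{run} $x_0u_0x_1\cdots x_tu_t$ satisfies $x_0\in X_0$ and $x_{i+1}\in r(x_i,u_i)$, and its history has $y_i=H(x_i)$.
It is a \emph{closed-loop run} if each $u_i$ lies in $G(q(h_i))$, where $h_i$ is the history up to time $i$.
Since $Q$ may be infinite, every causal output feedback law is a machine.

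For $y\in Y$, $a=(u,y)\in A$, and $V:X\to[0,\infty]$, define
\begin{align*}
I_y(x)&=\kappa\ \text{ if }x\in X_0\cap H^{-1}(y),\qquad I_y(x)=\infty\ \text{ otherwise},\\
(T_aV)(x')&=\inf\{\kappa+\beta V(x)+\lambda\dd(x,u,x')\mid x\in X,\ x'\in r(x,u),\ H(x')=y\},
\end{align*}
where $\inf\emptyset=\infty$.
Replacing $\kappa$ by $\kappa+\delta$ adds $\delta$ to both $I_y$ and $T_aV$.

\begin{define}
A \emph{level function} of a machine is a family of maps $V_q:X\to[0,\infty]$, $q\in Q$.
It is \emph{$(\kappa,\beta,\lambda)$-contractive} if
\begin{equation}\label{eq:contr}
V_{\iota(y)}\le I_y\quad(y\in Y),\qquad V_{f(q,a)}\le T_aV_q\quad(q\in Q,\ a\in G(q)\times Y).
\end{equation}
An \emph{observer} is a machine with $G\equiv U$ and a contractive level function.
A machine, then called a controller, \emph{attains} $(\kappa,\beta,\lambda)$ if it has a $(\kappa,\beta,\lambda)$-contractive level function such that
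\begin{equation}\label{eq:safe}
\ee(\cdot,u)\le V_q\quad(q\in Q,\ u\in G(q)).
\end{equation}
\end{define}

To see the connection with \cite{RT,MU}, put $R(\epsilon)=\{(q,x,u,u)\mid u\in G(q),\ V_q(x)\le\epsilon\}$.
Each initial state $x_0$ is related to $\iota(H(x_0))$ at level $\kappa$.
If $(q,x)$ is related at level $\epsilon$, every $u\in G(q)$ is enabled at $x$, and every successor $x'$ is matched at level $\kappa+\beta\epsilon+\lambda\dd$.
Thus $R(\epsilon)$ is an acASR from the controller to the plant.
We require in addition that the matching successor depends only on measured data, that the level bounds the error, and that $G(q)\ne\emptyset$.
In particular, a controller that attains any triple is deadlock-free.

Along a run, let $\epsilon_0=\kappa$ and $\epsilon_{i+1}=\kappa+\beta\epsilon_i+\lambda d_i$, where $d_i=\dd(x_i,u_i,x_{i+1})$.
Put $J_h=T_{a_t}\cdots T_{a_1}I_{y_0}$.
Then $J_h(x)$ is the infimum of $\epsilon_t$ over the runs with history $h$ and $x_t=x$.

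\begin{lem}\label{lem:run}
Every contractive level function satisfies $V_{q(h)}\le J_h$ for all permitted $h$.
A controller attains $(\kappa,\beta,\lambda)$ if and only if $\ee(x_t,u_t)\le\epsilon_t$ on all closed-loop runs.
\end{lem}

\begin{proof}
The first claim follows from (\ref{eq:contr}) by induction, because $T_a$ is monotone.
Together with (\ref{eq:safe}), it gives the bound on runs.
Conversely, the bound on runs says that $\ee(\cdot,u)\le J_h$ for permitted $h$ and $u\in G(q(h))$.
Hence $V_q=\inf\{J_h\mid q(h)=q\}$ satisfies (\ref{eq:safe}).
It satisfies (\ref{eq:contr}) because $J_y=I_y$ and $T_a$ commutes with infima.
\end{proof}

For $\beta<\beta_1<1$, attaining $(\kappa,\beta,\lambda)$ therefore gives
\[
\ee(x_t,u_t)\le\frac{\kappa}{1-\beta}+\frac{\lambda}{1-\beta/\beta_1}\max_{i<t}\beta_1^{\,t-1-i}d_i .
\]
This is a practical input-output dynamical stability estimate of the type studied in \cite{RT}.

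\subsection{State Feedback}\label{sec:sf}

We now place the problem of \cite{MU} in this setting.
There, the desired behavior and the control abstraction are composed into a finite system $S_C=(X_C,X_{C0},U_C,r_C)$.
It has a $(\kappa,\beta,\lambda)$-acASR $R_C(\epsilon)$ to $S$, with a mismatch $\dd_C$ on $U_C\times U$.
For $z=(x_C,x)$ and $v=(u_C,u)$, let $e(z)$ and $e(z,v)$ be the least $\epsilon\ge\kappa$ at which $z$, respectively $(z,v)$, is related.
They are $\infty$ if there is no such $\epsilon$.
We assume that these minima are attained, as they are for relations defined by a distance.

The \emph{tracking plant} has states $z$, inputs $v$, output $H(x)$, and mismatch $\dd_C(v)$.
Its initial states are the $z\in X_{C0}\times X_0$ with $e(z)=\kappa$.
When $x$ moves to $x'$, the state $x_C$ moves to a fixed minimizer of $e(\cdot,x')$ on $r_C(x_C,u_C)$.
The error $\ee(z,v)$ is $e(z,v)$ if $u_C$ and $u$ are both enabled, and $\infty$ otherwise.
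A bound on this error says that the plant follows a run of $S_C$ at that level.

Call $v$ \emph{admissible} at $z$ if $\ee(z,v)=e(z)<\infty$ and every successor $z'$ satisfies $e(z')\le\kappa+\beta e(z)+\lambda\dd_C(v)$.
By the acASR, every enabled $u_C$ extends to an admissible $v$ when $e(z)<\infty$.
This is the state feedback of \cite{RT}.
The principle of \cite{MU} is to keep a set of candidates for $z$ and to apply an input that suits all of them.

\begin{prop}\label{prop:mu}
Consider a machine for the tracking plant with candidate sets $\Gamma(q)$ such that:
\begin{itemize}
\item $\Gamma(\iota(y))$ contains the initial states with output $y$;
\item each $v\in G(q)$ is admissible at every point of $\Gamma(q)$;
\item $\Gamma(f(q,(v,y)))$ contains all $v$-successors of $\Gamma(q)$ with output $y$.
\end{itemize}
Then the machine attains $(\kappa,\beta,\lambda)$.
\end{prop}

\begin{proof}
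Put $V_q=e$ on $\Gamma(q)$ and $V_q=\infty$ elsewhere.
The three conditions give (\ref{eq:contr}) and (\ref{eq:safe}).
\end{proof}

This elementary observation removes $\kappa',\beta',\lambda'$ from (\ref{eq:old}) whenever a controller of this kind keeps all candidates and does not deadlock.
The real difficulty is that the candidates may have no common admissible input.
One must then find which parameters output feedback can attain, and how much memory this takes.

\section{Observer Design}\label{sec:obs}

Fix a finite observer with state set $O$, transition map $f_O$, and $(\kappa,\beta,\lambda)$-contractive level function $W$.
Write $o(h)$ for its state after $h$.
This observer may be very coarse.
One state with $W=0$ qualifies.
So does any finite set-valued observer that never loses the true state, with $W_o=0$ on its estimate and $W_o=\infty$ elsewhere.

Fix also a real number $\rho\ge0$ and an integer $\ell\ge0$.
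For $a\in A$, define
\[
\Phi_a(o,V)=\bigl(o',\ \min\{T_aV,\ W_{o'}+\rho\}\bigr),\qquad o'=f_O(o,a).
\]
For a word $w$, let $\Phi_w$ apply these maps in the order of its letters.
Define functions $E_h$, which do not depend on $\ell$, by
\[
E_y=\min\{I_y,\ W_{o(y)}+\rho\},\qquad (o(ha),E_{ha})=\Phi_a(o(h),E_h).
\]

\begin{define}
Put $\pi(h)=h$ if $|h|<\ell$, and $\pi(h'w)=(o(h'),w)$ for a history $h'$ and $w\in A^\ell$.
The \emph{refined observer} $\tilde S$ is given as follows:
\begin{itemize}
\item its state set $P$ is the image of $\pi$;
\item it starts in $\pi(y)$, allows all inputs, and moves from $\pi(h)$ to $\tilde f(\pi(h),a)=\pi(ha)$;
\item $\tilde V_h=E_h$ if $|h|<\ell$, and $\tilde V_{(o,w)}$ is the second component of $\Phi_w(o,W_o+\rho)$.
\end{itemize}
\end{define}

The transition is well defined.
Indeed, if $wa=a'w'$ with $a'\in A$, then $(o,w)$ moves to $(f_O(o,a'),w')$.
So $\tilde S$ runs the coarse observer with a delay of $\ell$ steps and stores the data in between.

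\begin{thm}\label{thm:obs}
We have $|P|\le(|O|+1)|A|^\ell$, and every history satisfies
\begin{equation}\label{eq:sandwich}
E_h\le\tilde V_{\pi(h)}\le\min\{E_h+\beta^\ell\rho,\ W_{o(h)}+\rho\}.
\end{equation}
The level function $\tilde V$ is $(\kappa+\beta^\ell\rho,\beta,\lambda)$-contractive.
\end{thm}

\begin{proof}
There are at most $|O||A|^\ell$ pairs $(o,w)$.
Since $|A|-1\ge|Y|$, there are $|Y|(|A|^\ell-1)/(|A|-1)\le|A|^\ell$ histories shorter than $\ell$.

For every constant $c\ge0$, the definition of $T_a$ gives
\begin{equation}\label{eq:forget}
V\le V'+c\quad\Longrightarrow\quad T_aV\le T_aV'+\beta c .
\end{equation}
The conclusion is preserved when both $T_aV$ and $T_aV'$ are replaced by their minima with a fixed function.
So (\ref{eq:forget}) also holds for the second component of $\Phi_a(o,\cdot)$.

We have $W_{o(y)}\le I_y$, and $W_o\le V$ implies $W_{f_O(o,a)}\le T_aW_o\le T_aV$.
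By induction, $W_{o(h)}\le E_h\le W_{o(h)}+\rho$ for all $h$.
This proves (\ref{eq:sandwich}) for $|h|<\ell$.
If $h=h'w$ with $w\in A^\ell$, it gives
\[
E_{h'}\le W_{o(h')}+\rho\le E_{h'}+\rho .
\]
Applying $\Phi_w(o(h'),\cdot)$ and using (\ref{eq:forget}) $\ell$ times, we obtain $E_h\le\tilde V_{\pi(h)}\le E_h+\beta^\ell\rho$.
The bound $\tilde V_{\pi(h)}\le W_{o(h)}+\rho$ holds by definition.

Finally, (\ref{eq:sandwich}) gives $\tilde V_{\pi(y)}\le I_y+\beta^\ell\rho$ and
\[
\tilde V_{\pi(ha)}\le E_{ha}+\beta^\ell\rho\le T_aE_h+\beta^\ell\rho\le T_a\tilde V_{\pi(h)}+\beta^\ell\rho .\qedhere
\]
\end{proof}

For a given plant and coarse observer, $\tilde S$ does not depend on the error map.
Observation and control are thus designed separately.

\section{Output Feedback Control System}\label{sec:ofc}

The controller is obtained by solving a standard safety game on $\tilde S$.

\begin{define}\label{def:ctrl}
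An input $u$ is \emph{safe} at $p\in P$ if $\ee(\cdot,u)\le\tilde V_p$.
Let $P^*$ be the largest subset of $P$ in which every $p$ has a safe input $u$ with $\tilde f(p,(u,y))\in P^*$ for all $y\in Y$.
Let $\bar G(p)$ be the set of these inputs.
The construction \emph{succeeds} if $\pi(y)\in P^*$ for all $y\in Y$.
In that case, $\bar S_C$ is the restriction of $\tilde S$ to $P^*$ and $\bar G$.
\end{define}

The set $P^*$ is found by repeatedly deleting states that violate the condition.

\begin{define}
A controller attains a triple \emph{with slack $\rho$} if its level function can be chosen so that, in addition,
\begin{equation}\label{eq:slack}
V_{q(h)}\le W_{o(h)}+\rho\quad\text{for all permitted }h.
\end{equation}
\end{define}

We can now state the main theorems.

\begin{thm}\label{thm:main}
Consider any plant, any finite observer as in Section~\ref{sec:obs}, and any $\rho\ge0$.
\begin{enumerate}
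\item If the construction succeeds for $\ell$, then $\bar S_C$ is a deadlock-free controller with at most $(|O|+1)|A|^\ell$ states that attains
\[
(\kappa+\beta^\ell\rho,\ \beta,\ \lambda)
\]
with slack $\rho$.
\item The construction succeeds for every $\ell$ if and only if some controller, finite or not, attains $(\kappa,\beta,\lambda)$ with slack $\rho$.
In that case, $\bar S_C$ permits every history that any such controller permits.
\end{enumerate}
\end{thm}

No metric and no uniformity condition on the inputs is used.
The finite controllers of Proposition~\ref{prop:mu} fall under the case $\rho=\ell=0$.
To see this, turn such a controller into an observer by sending each disallowed input to an absorbing state with level function $0$.
The controller has slack $0$ relative to this observer.

We next give conditions under which the slack need not be assumed.
Let $X$ be a metric space, and let the sets $r(x,u)$ be closed and nonempty.
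For $0\le\eta<\infty$, the \emph{disturbed plant} $S_\eta$ has the same $X_0$, $H$, and $\ee$, and
\[
\dd(x,u,x')=\operatorname{dist}(x',r(x,u)),\qquad r_\eta(x,u)=\{x'\in X\mid\dd(x,u,x')\le\eta\}.
\]
Thus $S_0$ is the nominal plant.
The maps $H$ and $\ee$ are arbitrary.
The \emph{knowledge sets} of a plant are the sets $K_h=\{x\mid J_h(x)<\infty\}$ of states consistent with a history.

\begin{thm}\label{thm:poly}
Suppose that some controller, finite or not, attains $(\kappa,\beta,\lambda)$ on $S_{\bar\eta}$.
Assume one of the following:
\begin{enumerate}
\item[(a)] $\eta<\bar\eta$, $X$ is compact, and each $r(\cdot,u)$ is continuous in the Hausdorff distance;
\item[(b)] $\eta=\bar\eta\ge\operatorname{diam}X$;
\item[(c)] $\eta=\bar\eta$, and $S_\eta$ has finitely many knowledge sets.
\end{enumerate}
Put $\rho=(\kappa+\lambda\bar\eta)/(1-\beta)$.
Then, for every $\delta>0$, a deadlock-free controller with at most
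\begin{equation}\label{eq:size}
(n_0+1)\,|A|\,\max\{1,\rho/\delta\}^{\alpha}
\end{equation}
states attains $(\kappa+\delta,\beta,\lambda)$ on $S_\eta$.
In case (a), $n_0=(2^N+1)|Y|$, where $N$ is the size of a partition that depends only on $X$, $r$, and $\bar\eta-\eta$.
In case (b), $n_0=2|Y|$.
In case (c), $n_0$ is the number of knowledge sets.
\end{thm}

In case (a), a power set is still present, but it is taken once, at the resolution of the margin $\bar\eta-\eta$.
It does not grow as $\delta\to0$.
The choice $\eta=0$ covers the nominal plant, and the controller being matched then needs to tolerate only small disturbances.
In case (b), there is no power set and no dependence on the dimension.

Deciding which inputs are safe requires an optimization over plant states.
For the following class, linear programming suffices.
A plant is \emph{switched affine} if $X=\Sigma\times[0,1]^n$ with $\Sigma$ finite, and $r((\sigma,\xi),u)$ consists of the points $(\sigma',\varphi(\xi))$ for a nonempty finite list of \emph{branches} $(\sigma',\varphi)$.
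The list depends only on $(\sigma,u)$, and each $\varphi$ is an affine self-map of the cube.
The distance is $\|\xi-\xi'\|_\infty$ within a mode and $1$ between different modes.

\begin{cor}\label{cor:lp}
Consider a switched affine plant with at most $\nu$ branches per list.
Suppose that, in each mode, $X_0$ and the sets $H^{-1}(y)$ are given by systems of strict or non-strict linear inequalities, and each $\ee(\cdot,u)$ is given as a maximum of minima of affine functions.
Let all data and parameters be rational, and fix $\beta,|U|,|Y|,|\Sigma|,\nu$.
Then one can, in time polynomial in the input length and in $(\kappa+\lambda)/\delta$, either construct a finite controller that attains $(\kappa+\delta,\beta,\lambda)$ on $S_1$, or certify that no controller attains $(\kappa,\beta,\lambda)$ on $S_1$.
The dimension $n$ is part of the input.
\end{cor}

A deterministic controller can reconstruct its past inputs from all its past outputs, so one might hope to remove $|U|$ from $\alpha$.
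One might also hope for a small exponent in low dimension.
The last theorem rules out both.

\begin{thm}\label{thm:lower}
Let $|U|,|Y|\ge2$, $0<\beta<1$, and $0<\gamma<\alpha$.
There is a switched affine plant with $n=2$, $\beta$-Lipschitz branches, and a piecewise linear error map, and there is a constant $c>0$, such that:
\begin{enumerate}
\item some controller attains $(0,\beta,1)$ on $S_\eta$ for every $\eta$;
\item for all sufficiently small $\delta>0$ and all $\lambda$, every controller that attains $(\delta,\beta,\lambda)$ on $S_0$ has at least $c\,\delta^{-\gamma}$ states.
\end{enumerate}
Hence the exponent in (\ref{eq:size}) cannot be lowered in any of the three cases.
\end{thm}

\section{Proofs of Main Theorems}\label{sec:proofs}

We begin with two lemmas.
The first supplies the slack for Theorem~\ref{thm:poly}.
The second is a Myhill--Nerode count for Theorem~\ref{thm:lower}.

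\begin{lem}\label{lem:know}
Suppose that a plant has at most $n_0$ knowledge sets and that $\dd\le\bar\eta$ on all transitions.
Put $\rho=(\kappa+\lambda\bar\eta)/(1-\beta)$.
There is an observer with at most $n_0$ states relative to which every controller that attains $(\kappa,\beta,\lambda)$ does so with slack $\rho$.
\end{lem}

\begin{proof}
The knowledge sets satisfy
\begin{equation}\label{eq:know}
K_y=X_0\cap H^{-1}(y),\qquad K_{h(u,y)}=r(K_h,u)\cap H^{-1}(y).
\end{equation}
So they are the states of a machine with $o(h)=K_h$.
The function $W_K$ that is $0$ on $K$ and $\infty$ elsewhere is contractive.
Since $\kappa\le\rho$ and $\kappa+\beta\rho+\lambda\bar\eta=\rho$, every run has $\epsilon_t\le\rho$.
Thus $J_h\le W_{K_h}+\rho$, and Lemma~\ref{lem:run} gives (\ref{eq:slack}).
\end{proof}

For the next lemma, identify $U$ with $\mathbb Z/m\mathbb Z$, where $m=|U|$, and $Y$ with $\{0,\dots,|Y|-1\}$, where $|Y|\ge2$.
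Put $g(\bar y,y)=1$ if $\bar y=y\ne0$, and $g(\bar y,y)=0$ otherwise.

\begin{lem}\label{lem:count}
Divide time into rounds of length $L$.
Suppose that $k$ of the $L$ positions are free, and that the outputs at the other positions are prescribed and identical in all rounds.
Suppose that a machine with singleton sets $G(q)$ produces
\begin{equation}\label{eq:rule}
u_t=u_{t-L}+g(y_{t-L},y_t)\qquad(t\ge L)
\end{equation}
on every such output sequence.
Then it has at least $|A|^k$ states.
\end{lem}

\begin{proof}
The \emph{content} of a round is the list of its pairs $(y_t,u_t)$ at the free positions.
By (\ref{eq:rule}), the positions evolve independently from round to round.

Fix the first round.
Suppose that a free position holds $(y,u)$, and choose $y^*\in Y$ and $0\le i<m$.
At this position, in the next $m+3$ rounds, supply $0$ once, then $1$ a total of $i+1$ times, then $0$ a total of $m-i$ times, and then $y^*$.
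The position now holds $(y^*,u+i)$.
Doing this at all free positions at once, we reach each of the $|A|^k$ contents.

Suppose that two contents hold $(y,u)\ne(y',u')$ at some position.
If $u\ne u'$, supply $0$ there in the next round; the responses are $u$ and $u'$.
If $u=u'$, we may assume $y\ne0$, and we supply $y$; the responses are $u+1$ and $u$.
So different contents must leave the machine in different states at the end of the round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1. By Definition~\ref{def:ctrl}, $\bar S_C$ is a machine with nonempty input sets, and $\tilde V$ satisfies (\ref{eq:safe}) on it.
Theorem~\ref{thm:obs} gives the number of states, the contractivity, and (\ref{eq:slack}).

2. Suppose that $(Q,\iota,G,f)$ attains $(\kappa,\beta,\lambda)$ with slack $\rho$ and level function $V$.
Induction with (\ref{eq:contr}) and (\ref{eq:slack}) shows that $V_{q(h)}\le E_h$ for every permitted $h$.
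By (\ref{eq:sandwich}), every $u\in G(q(h))$ then satisfies
\[
\ee(\cdot,u)\le V_{q(h)}\le E_h\le\tilde V_{\pi(h)} .
\]
So $u$ is safe at $\pi(h)$.
Moreover, $h(u,y)$ is permitted for every $y$.
Hence $\{\pi(h)\mid h\text{ is permitted}\}$ has the property that defines $P^*$, and is contained in $P^*$.
The construction therefore succeeds, and $G(q(h))\subseteq\bar G(\pi(h))$ for all permitted $h$.

Conversely, suppose that the construction succeeds for every $\ell$.
Selecting one input from each $\bar G(p)$ gives a feedback law $c_\ell$ from nonempty output words to $U$.
There are countably many words and $U$ is finite, so a subsequence of $(c_\ell)$ converges pointwise to a law $c_\infty$.
Take the histories consistent with $c_\infty$ as the states of a machine, and let $u(h)$ be the input that $c_\infty$ prescribes after $h$.
The level function $V_h=E_h$ satisfies (\ref{eq:contr}) and (\ref{eq:slack}) by definition.
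For a fixed such $h$, the input $u(h)$ is safe at $\pi(h)$ for infinitely many $\ell$.
By (\ref{eq:sandwich}), $\ee(\cdot,u(h))\le E_h+\beta^\ell\rho$ for these $\ell$.
Letting $\ell\to\infty$ gives (\ref{eq:safe}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We first find a plant $S'$ with $r_\eta\subseteq r'\subseteq r_{\bar\eta}$, the same $X_0,H,\dd,\ee$, and at most $n_0$ knowledge sets.
In case (c), take $S'=S_\eta$.
In case (b), do the same.
There $r_\eta(x,u)=X$, so by (\ref{eq:know}) every knowledge set is one of the $2|Y|$ sets $X_0\cap H^{-1}(y)$ and $H^{-1}(y)$.

In case (a), put $\zeta=(\bar\eta-\eta)/2$.
By compactness and uniform continuity, $X$ has a partition into finitely many cells of diameter at most $\zeta$, on each of which every $r(\cdot,u)$ varies by at most $\zeta$ in the Hausdorff distance.
Let $N$ be their number, and write $[x]$ for the cell of $x$.
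Let $r'(x,u)$ be the union of the cells that meet $r_\eta([x],u)$.
Clearly $r_\eta\subseteq r'$.
If $x'\in r'(x,u)$, there are $\bar x\in[x]$ and $\bar x'\in[x']$ with $\bar x'\in r_\eta(\bar x,u)$.
Hence
\[
\operatorname{dist}(x',r(x,u))\le\zeta+\operatorname{dist}(\bar x',r(\bar x,u))+\zeta\le\bar\eta ,
\]
so $r'\subseteq r_{\bar\eta}$.
By (\ref{eq:know}), each non-initial knowledge set of $S'$ is a union of cells intersected with some $H^{-1}(y)$.
This gives at most $(2^N+1)|Y|$ knowledge sets.

Every run of $S'$ is a run of $S_{\bar\eta}$.
By Lemma~\ref{lem:run}, the given controller attains $(\kappa,\beta,\lambda)$ on $S'$, and by Lemma~\ref{lem:know} it has slack $\rho$.
Let $\ell\ge0$ be least with $\beta^\ell\rho\le\delta$.
Theorem~\ref{thm:main} gives a controller with at most $(n_0+1)|A|^\ell$ states that attains $(\kappa+\delta,\beta,\lambda)$ on $S'$.
By Lemma~\ref{lem:run}, it does so on $S_\eta$ as well.
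If $\ell\ge1$, then $|A|^{\ell-1}=\beta^{-\alpha(\ell-1)}<(\rho/\delta)^\alpha$.
This proves (\ref{eq:size}).
\end{proof}

\begin{rem}
Cases (a) and (b) extend to errors that also depend on the state of a finite desired behavior, updated by an arbitrary fixed rule $x_C'=\mu(x_C,u,x')$ as in Section~\ref{sec:sf}.
Apply the same proof to the product of $S'$ with this rule.
Each non-initial knowledge set is determined by $(u,y)$ and by the pairs $(x_C,[x])$ that occur in the preceding knowledge set.
So (\ref{eq:size}) holds with $n_0=|Y|+|A|\,2^{N|X_C|}$, where $N=1$ in case (b).
\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Run the construction for $S_1$ with the observer, $\rho$, and $\ell$ of case (b).
By Theorem~\ref{thm:main} and Lemma~\ref{lem:know}, success gives the controller and failure gives the certificate.
It remains to decide safety.

If $V\le\rho$ on a knowledge set, then $T_aV\le\rho$ on its successor.
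So the minimum in $\Phi_a$ always equals $T_aV$ here, and likewise $E_y=I_y$.
Thus $u$ is safe at $(K,a_1\cdots a_\ell)$ exactly when
\[
\ee(x_\ell,u)-\epsilon_\ell\le0\quad\text{for all }x_0\in K,\ x_1\in H^{-1}(y_1),\ \dots,\ x_\ell\in H^{-1}(y_\ell),
\]
where the recursion for $\epsilon_i$ starts from $\epsilon_0=\rho$.
For a history shorter than $\ell$, use $K=K_{y_0}$ and $\epsilon_0=\kappa$.

Each mismatch is a minimum over branches of convex piecewise affine functions.
Fix the modes of the $x_i$, a branch at each step, and one of the minima that define $\ee$.
The objective then becomes a concave piecewise affine function on a product of polyhedra, and the original supremum is the largest of the resulting suprema.
Each of these is computed by linear programming: test the polyhedra for emptiness, and then replace them by their closures.
There are at most $|\Sigma|^{\ell+1}\nu^\ell$ choices of modes and branches.
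Since $\ell=O(\log(2+\rho/\delta))$, this number and $|P|$ are polynomial in $\rho/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the notation of Lemma~\ref{lem:count}.
Choose an integer $s\ge2$ and $0<\theta<1$ such that
\[
\gamma_0:=\Bigl(1-\frac1s\Bigr)\frac{\log|A|}{\log(1/(\beta\theta))}\ \ge\ \gamma .
\]
Call a time $j\ge s$ a \emph{marker} if $y_{j-s}\cdots y_j=0^s1$.
The plant will check (\ref{eq:rule}) at a hidden time, a familiar device in games of imperfect information \cite{Reif}.
The delay $L$ is signalled by the spacing of the markers and measured by two decaying coordinates.
This lets a single plant serve for all $\delta$.

\emph{The plant.}
A mode is a pair $(y,\omega)$.
The output is $y$, and the next $y$ is arbitrary.
The component $\omega$ is either \emph{idle}, or it consists of a record $(\bar y,\bar u)$, a counter $k\in\{0,\dots,s\}$, and a phase, which is \emph{wait}, \emph{measure}, or \emph{armed}.
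Initially $\omega$ is idle, $\xi=0$, and $y$ is arbitrary.
With current output $y$ and input $u$, two kinds of branches are always available.
\begin{itemize}
\item \emph{Start.} The record becomes $(y,u)$, the counter becomes $0$, the phase becomes wait, and $\xi'=(\beta,\beta\theta)$.
\item \emph{Continue.} If the current phase is measure, then $\xi'=(\beta\theta^3\xi_1,\beta\theta\xi_2)$. In all other cases, $\xi'=(\beta\xi_1,\beta\theta\xi_2)$.
An idle $\omega$ stays idle.
Otherwise the record is kept, and the counter becomes $\min\{k+1,s\}$ if $y=0$ and $0$ if $y\ne0$.
The phase can change only if $k=s$ and $y=1$.
In that case, wait goes to either wait or measure, measure goes to armed, and armed goes to idle.
\end{itemize}
All branches are $\beta$-Lipschitz.
If the phase is armed and $u\ne\bar u+g(\bar y,y)$, the error is
\[
\ee=\tfrac12\max\bigl\{0,\ \min\{\xi_1-\theta\xi_2,\ \xi_2-\theta\xi_1\}\bigr\}.
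\]
Otherwise it is $0$.
It is $1$-Lipschitz in $\xi$ and vanishes at $\xi=0$.

Suppose that a start branch is taken at time $t_0$, only continue branches follow, and the phase is armed at time $t$.
The condition ``$k=s$ and $y=1$'' holds exactly at the markers $j$ with $j-s>t_0$.
So the changes to measure and to armed occurred at the last two markers $j_1<j_2$ before $t$.
With $\Delta=j_2-j_1$, we have
\[
\xi_t=\bigl(\beta^{t-t_0}\theta^{3\Delta},\ (\beta\theta)^{t-t_0}\bigr).
\]
If $t-t_0\ne3\Delta$, one coordinate is at most $\theta$ times the other, and the error is $0$.
If $t-t_0=3\Delta$, the error is $0$ when
\begin{equation}\label{eq:audit}
u_t=u_{t-3\Delta}+g(y_{t-3\Delta},y_t),
\end{equation}
and it is $\frac12(1-\theta)(\beta\theta)^{3\Delta}$ otherwise.

\emph{Proof of 1.}
At time $t$, let $\Delta$ be the distance between the last two markers before $t$.
The controller applies (\ref{eq:audit}) if these markers exist and $t\ge3\Delta$, and applies $0$ otherwise.
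Consider a closed-loop run $x_t=(\sigma_t,\xi_t)$ of $S_\eta$.
Its mismatches satisfy $d_t\le1$.

Define $\hat\xi_0=0$.
If $d_t<1$, there is a branch $(\sigma_{t+1},\varphi)$ with $\|\xi_{t+1}-\varphi(\xi_t)\|_\infty=d_t$; choose it and put $\hat\xi_{t+1}=\varphi(\hat\xi_t)$.
If $d_t=1$, put $\hat\xi_{t+1}=0$.
In both cases,
\[
\|\xi_{t+1}-\hat\xi_{t+1}\|_\infty\le\beta\|\xi_t-\hat\xi_t\|_\infty+d_t .
\]
Continue branches map $0$ to $0$.
So either $\hat\xi_t=0$, or $(\sigma_t,\hat\xi_t)$ results from a start branch followed by continue branches, driven by the actual inputs and outputs.
In both cases, the error of $u_t$ at $(\sigma_t,\hat\xi_t)$ is $0$.
Therefore $\ee(x_t,u_t)\le\|\xi_t-\hat\xi_t\|_\infty\le\epsilon_t$ for the parameters $(0,\beta,1)$, and Lemma~\ref{lem:run} applies.

\emph{Proof of 2.}
Suppose that a controller attains $(\delta,\beta,\lambda)$ on $S_0$.
Its error never exceeds $\delta/(1-\beta)$.
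Selecting one input at each state, we may assume that its sets $G(q)$ are singletons.
For small $\delta$, there is a largest integer $b\ge1$ such that $\Delta=s+1+bs$ satisfies
\begin{equation}\label{eq:b}
\tfrac12(1-\theta)(\beta\theta)^{3\Delta}>\delta/(1-\beta).
\end{equation}
A \emph{frame} is the word $0^s1$ followed by $b$ blocks, each made of $s-1$ free symbols and then a $1$.
It has length $\Delta$.
In any concatenation of frames, $s$ consecutive zeros occur only at the beginning of a frame.
So the markers are exactly the times congruent to $s$ modulo $\Delta$.

Take such an output sequence and a time $t\ge3\Delta$, and put $t_0=t-3\Delta$.
The last two markers before $t$ satisfy $j_1-s\ge t-2\Delta-s>t_0$.
Hence some closed-loop run of $S_0$ has these outputs, takes a start branch at $t_0$, changes to measure at $j_1$, and is armed at $t$.
The inputs depend only on the outputs, so (\ref{eq:b}) forces (\ref{eq:audit}) on this output sequence.

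Lemma~\ref{lem:count}, with $L=3\Delta$ and $3b(s-1)$ free positions, now gives at least $|A|^{3b(s-1)}$ states.
Since (\ref{eq:b}) fails for $b+1$, we have $(\beta\theta)^{3bs}\le C\delta$ for a constant $C=C(\beta,\theta,s)$.
Thus, for $\delta\le1$,
\[
|A|^{3b(s-1)}=\bigl((\beta\theta)^{-3bs}\bigr)^{\gamma_0}\ge(C\delta)^{-\gamma_0}\ge C^{-\gamma_0}\delta^{-\gamma}.\qedhere
\]
\end{proof}

For this plant, the state feedback $u=\bar u+g(\bar y,y)$ has zero error and needs no memory.
The lower bound is therefore due entirely to partial observation.

\section{Illustrative Examples}\label{sec:ex}

\subsection{A Plant with Data Dropouts}

The example of \cite{MU} has the dynamics
\[
\xi_1'=0.5\,\xi_1+3.6056\,u,\qquad \xi_2'=0.25\,\xi_2+3.9051\,u,\qquad u\in\{0.032,\,0.064\}.
\]
Its sensor rounds $y_c=2.7042\,\xi_1+2.2535\,\xi_2$ to an integer.
An automaton with four modes describes dropouts, which replace the input or the output by $0$.
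The square $[0,1/2]^2$ is invariant, and $0\le y_c<2.5$ on it.
On this square, $Y=\{0,1,2\}$ and $|A|=6$.

Use the maximum norm within a mode and distance $1$ between modes, and take $\eta=\beta=1/2$.
A disturbance may then move $\xi$ anywhere in the square, while the dropout automaton is obeyed exactly.
Each non-initial knowledge set is determined by a set of modes and an output, so there are at most $(2^4+1)\cdot3=51$ knowledge sets.

Take any error map, for instance $|y_c-1|$.
Suppose that some causal controller attains $(\kappa,1/2,\lambda)$ on $S_{1/2}$, and let $0<\delta\le2\kappa+\lambda$.
By Theorem~\ref{thm:poly}(c), a deadlock-free controller with at most
\[
312\,\bigl((2\kappa+\lambda)/\delta\bigr)^{\log_26},\qquad \log_26<2.59,
\]
states attains $(\kappa+\delta,1/2,\lambda)$.
A grid of spacing $\delta$ has about $\delta^{-2}$ states, and its power set has $2^{\Theta(\delta^{-2})}$.
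These are a priori bounds, and the reachable part of either construction may be much smaller.

\subsection{A Plant without a Margin}\label{sec:nomargin}

The strict inequality in Theorem~\ref{thm:poly}(a) cannot be dropped.
Let the mode $(\sigma_1,\sigma_2)\in\{0,1\}^2$ be arbitrary at every step, and let $\xi$ start at $(1,1)$.
Put
\[
\xi'=(\beta\xi_1,\beta^2\xi_2)\ \text{ if }\sigma_1=0,\qquad \xi'=(\beta^2\xi_1,\beta\xi_2)\ \text{ if }\sigma_1=1 .
\]
The output is $(\sigma_1,1-\sigma_2)$ if $\xi_1=\xi_2$, and $(\sigma_1,\sigma_2)$ otherwise.
Let $U=\{0,1\}$ and $\ee=|u-\sigma_2|$.
A controller that counts the past values of $\sigma_1$ knows whether $\xi_1=\xi_2$.
It recovers $\sigma_2$ and attains $(0,\beta,0)$ on $S_0$.

Now take a finite controller, with one input selected at each state.
It reaches the same state after the outputs $(0,0)^i$ and $(0,0)^j$ for some $1\le i<j$.
Append $(1,0)^i(0,0)$ to both words.
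Both are output sequences of the plant.
At the last step, $\sigma_2=1$ in the first and $\sigma_2=0$ in the second, but the controller applies the same input.
So its error is $1$ on some run, and it attains no triple $(\kappa,\beta,\lambda)$ with $\kappa\le1-\beta$.
Contraction of the plant alone thus does not let finite controllers approach the optimum.

\section{Conclusion}

For finite input and output sets, we refined a coarse symbolic observer by a finite window and obtained deadlock-free controllers that keep the rate and the gain of any controller with finite slack.
The loss in the offset decays geometrically in the window length.
Under the hypotheses of Theorem~\ref{thm:poly}, the comparison extends to all causal controllers for $S_{\bar\eta}$.
A loss $\delta$ then costs $O(\delta^{-\alpha})$ states, and this exponent is optimal when $|U|,|Y|\ge2$.

For a nondeterministic desired behavior, our optimality statements are relative to a fixed rule that matches plant states with desired states.
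Optimizing that rule together with the controller, and treating real-valued inputs and outputs, are left open.

\begin{thebibliography}{99}
\bibitem{AHKV} R. Alur, T. A. Henzinger, O. Kupferman, and M. Y. Vardi. Alternating refinement relations. CONCUR, 1998.
\bibitem{AGCZ} W. A. Apaza-Perez, A. Girard, C. Combastel, and A. Zolghadri. Symbolic observer-based controller for uncertain nonlinear systems. IEEE Control Systems Letters 5, 2021.
\bibitem{GP} A. Girard and G. J. Pappas. Approximation metrics for discrete and continuous systems. IEEE Trans. Automat. Control 52, 2007.
\bibitem{HJND} S. Huang, M. R. James, D. Ne\v{s}i\'c, and P. M. Dower. A unified approach to controller design for achieving ISS and related properties. IEEE Trans. Automat. Control 50, 2005.
\bibitem{JB} M. R. James and J. S. Baras. Robust $H_\infty$ output feedback control for nonlinear systems. IEEE Trans. Automat. Control 40, 1995.
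\bibitem{KY} A. D. Kara and S. Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. J. Mach. Learn. Res. 23, 2022.
\bibitem{KZZ} M. Khaled, K. Zhang, and M. Zamani. A framework for output-feedback symbolic control. arXiv:2011.14848.
\bibitem{KM} S. Kn\"ufer and M. A. M\"uller. Robust global exponential stability for moving horizon estimation. IEEE CDC, 2018.
\bibitem{LGG} E. Le Corronc, A. Girard, and G. G\"ossler. Mode sequences as symbolic states in abstractions of incrementally stable switched systems. IEEE CDC, 2013.
\bibitem{Liu} J. Liu. Robust abstractions for control synthesis: robustness equals realizability for linear-time properties. arXiv:1803.01387.
\bibitem{MOS} R. Majumdar, N. Ozay, and A.-K. Schmuck. On abstraction-based controller design with output feedback. HSCC, 2020. arXiv:2002.02687.
\bibitem{MU} M. Mizoguchi and T. Ushio. Output feedback controller design with symbolic observers for cyber-physical systems. V2CPS, 2016. arXiv:1612.04974.
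\bibitem{MU18} M. Mizoguchi and T. Ushio. Deadlock-free output feedback controller design based on approximately abstracted observers. Nonlinear Analysis: Hybrid Systems 30, 2018.
\bibitem{MR} T. Moor and J. Raisch. Supervisory control of hybrid systems within a behavioural framework. Systems \& Control Letters 38, 1999.
\bibitem{Pan} J. Pan, Z. Wang, V. Arun, K. L. McMillan, and I. Dillig. Solving partially observable safety games via symbolic memory abstractions. POPL, 2027. arXiv:2611.36583.
\bibitem{Reif} J. H. Reif. The complexity of two-player games of incomplete information. J. Comput. System Sci. 29, 1984.
\bibitem{RT} M. Rungger and P. Tabuada. A notion of robustness for cyber-physical systems. IEEE Trans. Automat. Control 61, 2016. arXiv:1310.5199.
\bibitem{SZ} A.-K. Schmuck and M. Zareian. Abstraction-based output-feedback control with state-based specifications. arXiv:2104.10974.
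\bibitem{Tab} P. Tabuada. Verification and Control of Hybrid Systems: A Symbolic Approach. Springer, 2009.
\bibitem{Tarraf} D. C. Tarraf. An input-output construction of finite state $\rho/\mu$ approximations for control design. arXiv:1302.6289.
\end{thebibliography}

\end{document}
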